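\documentclass[oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title[Independent bulk and boundary noises]{Counterexamples to Stackelberg--Nash null controllability for stochastic parabolic equations with independent bulk and boundary noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a stochastic heat equation with dynamic boundary conditions, driven by independent Brownian motions in the bulk and on the boundary, with an unrestricted leader in each of the two diffusion terms. Oukdach, Boulite, Elgrou and Maniar proved Stackelberg--Nash null controllability when the two noises coincide, and asserted that it persists when they are independent. We show that this is false when the drift controls act away from the boundary. In every smooth bounded domain there is an arbitrarily small boundary potential, adapted to the boundary noise, for which no square-integrable adapted controls drive the constant state $1$ to zero, even if leaders and followers cooperate. If a boundary component is a sphere, the sine of the boundary noise is such a potential, and then every state that can be driven to zero vanishes near that sphere.
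\end{abstract}

\maketitle

\section{Introduction}

In a hierarchical control problem, several agents act on one system with different aims. In the Stackelberg--Nash scheme, the followers answer each decision of the leaders with a Nash equilibrium for their tracking costs. The leaders anticipate this answer and try to bring the state to rest. See \cite{AFS} for deterministic parabolic equations.

Oukdach, Boulite, Elgrou and Maniar \cite{OBEM} solved this problem for a stochastic heat equation with dynamic boundary conditions. They use three leaders: a localized one in the drift, one in the diffusion term of the bulk equation, and one in the diffusion term of the boundary equation. A single Brownian motion drives both equations. In \cite[Section 7]{OBEM} this is described as a simplification, and the results are said to hold for a two-dimensional Brownian motion $(W^1,W^2)$, with $W^1$ in the bulk and $W^2$ on the boundary. The same section asks about a single leader when the coefficients do not depend on the space variable.

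We show that the common noise is an essential hypothesis. With independent noises, null controllability can fail although both diffusion terms are fully controlled and the coefficients of each equation depend only on its own noise. On a sphere, the space-independent boundary potential $\sin W^2(t)$ is a counterexample. The same example answers the one-leader question negatively when the bulk and boundary potentials are allowed to differ.

Let us compare this with earlier work. Tang and Zhang \cite{TZ} proved null controllability of stochastic parabolic equations with a localized drift control and a control on the whole diffusion term. For dynamic boundary conditions, see \cite{MMS} in the deterministic case and \cite{BBEM,BEMR} with one noise. L\"u and Wang \cite{LW2} derive stochastic controllability from samplewise controllability when the diffusion control operator has a bounded right inverse. For two noises, that hypothesis asks each equation to be controlled along both of them. Without a diffusion control, positive results are known for space-independent noise coefficients \cite{Lu} and for analytic ones on the torus \cite{LW1}.

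The closest negative result is due to Huang and Liu \cite{HL}. They show that a drift control alone is insufficient when a smooth noise coefficient is supported away from the control region. They test the equation against products of Brownian increments on a mesh with steps of order $1/(n\log n)$, so that Gaussian off-diagonal decay beats a polynomial loss at each step. Both of our proofs rest on this balance, and the products in Section~\ref{sec4} are of the same kind. Their obstruction, however, disappears as soon as a diffusion control acts on the support of the coefficient, since that control cancels the noise. Here a diffusion control does act on the whole support of the random coefficient, and along the very noise that drives it. We know of no earlier obstruction in this situation.

The mechanism is the following. New information on the potential changes the boundary source over a whole future time interval. The interior controls are too far away to respond in time. The boundary leader responds at once, but it can correct only one time moment of that source. We exploit this in two ways: (i) we construct adjoint solutions whose boundary values have almost no martingale part; (ii) on a sphere, we show that near a time of very fast decay all time moments of the boundary value are almost predictable, which is incompatible with It\^o's formula.

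Section~\ref{sec2} contains the setting and the results. Section~\ref{sec3} reduces the system to an equation with one noise. Arbitrary domains are treated in Section~\ref{sec4} and spheres in Section~\ref{sec5}. Section~\ref{sec6} discusses the scope of the results.

\section{Problem formulation and the main results}\label{sec2}

Let $T>0$ and let $G\subset\mathbb R^N$, $N\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. Let $G_0,G_1,G_2,G_{1,d},G_{2,d}\subset G$ be nonempty open sets, and put
$$K=\overline{G_0\cup G_1\cup G_2},\qquad \mathbb L^2=L^2(G)\times L^2(\Gamma),$$
$$\mathbb H^k=\{(y,y_\Gamma)\in H^k(G)\times H^k(\Gamma):\ y_\Gamma=y|_\Gamma\}.$$
Let $W^1,W^2$ be standard Brownian motions on $[0,\infty)$, independent unless stated otherwise, and let $\{\mathcal F_t\}$ be their augmented natural filtration. We write $L^2_{\mathcal F}$ and $L^\infty_{\mathcal F}$ for the spaces of progressively measurable processes that are square integrable, respectively bounded, in $(t,\omega)$. We consider the state $Y=(y,y_\Gamma)$ of
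\begin{equation}\label{sys}
\begin{cases}
dy-\Delta y\,dt=[a_1y+\chi_{G_0}u_1+\chi_{G_1}v_1+\chi_{G_2}v_2]\,dt+(a_2y+u_2)\,dW^1&\text{in }(0,T)\times G,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=b_1y_\Gamma\,dt+(b_2y_\Gamma+u_3)\,dW^2&\text{on }(0,T)\times\Gamma,\\
y_\Gamma=y|_\Gamma&\text{on }(0,T)\times\Gamma,\\
Y(0)=Y_0=(y_0,y_{\Gamma,0})\in\mathbb L^2.
\end{cases}
\end{equation}
Here $a_1,a_2\in L^\infty_{\mathcal F}(0,T;L^\infty(G))$ and $b_1,b_2\in L^\infty_{\mathcal F}(0,T;L^\infty(\Gamma))$. The leaders are $u_1,u_2\in L^2_{\mathcal F}(0,T;L^2(G))$ and $u_3\in L^2_{\mathcal F}(0,T;L^2(\Gamma))$. The follower $v_i\in L^2_{\mathcal F}(0,T;L^2(G_i))$ has a target $y_{i,d}$ and the cost
$$J_i=\frac{\alpha_i}2\E\int_0^T\!\!\int_{G_{i,d}}|y-y_{i,d}|^2\,dx\,dt+\frac{\beta_i}2\E\int_0^T\!\!\int_{G_i}|v_i|^2\,dx\,dt,\qquad\alpha_i,\beta_i>0.$$
For given leaders, $(v_1,v_2)$ is a Nash equilibrium if each $v_i$ minimizes $J_i$ while the other follower is kept fixed.

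\begin{df}
A state $Y_0$ is null controllable if some choice of the five controls gives $Y(T)=0$ a.s. The system has property $(SN)$ if, for all sufficiently large $\beta_1,\beta_2$, there is a positive weight $\rho(t)$ such that, for every $Y_0$ and all square-integrable adapted targets with $\rho y_{i,d}$ square integrable, some leaders and an associated Nash equilibrium give $Y(T)=0$ a.s.
\end{df}

By \cite[Theorem 2.1]{OBEM}, property $(SN)$ holds for all coefficients if $W^1=W^2$ and
\begin{equation}\label{geo}
G_{1,d}=G_{2,d},\qquad G_{1,d}\cap G_0\neq\emptyset.
\end{equation}
A single state that is not null controllable rules out $(SN)$, whatever the observation regions, the costs and the weight. Our first result provides one in every domain.

\begin{thm}\label{thA}
For every $\varepsilon>0$ there is a coefficient $b_1$, adapted to the filtration of $W^2$ and with $|b_1|\le\varepsilon$, that has the following property. If $a_1=0$ and $K\cap\Gamma=\emptyset$, then the state $Y_0=(1,1)$ is not null controllable, for any $T>0$ and any $a_2,b_2$. The coefficient $b_1$ depends only on $G$ and $\varepsilon$.
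\end{thm}

This potential is built for the purpose and may depend on $x$. Our second result shows that on a sphere no such construction is needed, and that the obstruction concerns every state that does not vanish near the sphere. Let $\gamma\in C^\infty(\mathbb R)$ be bounded together with all its derivatives, and assume that
\begin{equation}\label{gam}
\inf_{z\in\mathbb R}\ \sum_{l=1}^{l_0}|\gamma^{(l)}(z)|>0\qquad\text{for some }l_0\ge1.
\end{equation}
Every nonconstant periodic real-analytic function qualifies, for instance $\gamma=\varepsilon\sin$.

\begin{thm}\label{thB}
Suppose that a connected component $S$ of $\Gamma$ is a sphere and that $K\cap S=\emptyset$. Let $a_1=0$ and $b_1=\gamma(W^2(t))$, with $\gamma$ as above, and let $T,a_2,b_2$ be arbitrary. If $Y_0$ is null controllable, then $y_{\Gamma,0}=0$ on $S$, and $y_0=0$ in the connected component of $G\setminus K$ adjacent to $S$.
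\end{thm}

\begin{cor}\label{cor}
\begin{enumerate}[(i)]
\item Let $(W^1,W^2)$ be a planar Brownian motion whose components have correlation $\varrho\in[-1,1]$. Assume \eqref{geo} and $K\cap\Gamma=\emptyset$. Then $(SN)$ holds for all bounded adapted coefficients if and only if $|\varrho|=1$.
\item Let $W^1=W^2$ and $a_2=0$, and require $u_2$ to vanish outside a closed set $K'$. Then Theorems \ref{thA} and \ref{thB} hold with $K\cup K'$ in place of $K$. In particular, let $G$ be a ball and $K\cap\Gamma=\emptyset$. For the space-independent coefficients $a_1=a_2=b_2=0$, $b_1=\sin W^2(t)$, property $(SN)$ cannot be achieved with the leader $u_1$ alone, nor with $u_1$ and $u_3$.
\end{enumerate}
\end{cor}

\begin{rmk}
If $a_1=0$ and $\gamma$ is constant, every state is null controllable: cancel the noise with $u_2,u_3$ and use the deterministic result of \cite{MMS}. So in the geometry of Theorem \ref{thB}, and among periodic real-analytic $\gamma$, all states are null controllable exactly when $\gamma$ is constant.
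\end{rmk}

\section{Well-posedness and reduction to one noise}\label{sec3}

The operator $\cA(y,y_\Gamma)=(\Delta y,\Delta_\Gamma y_\Gamma-\partial_\nu y)$ with domain $\mathbb H^2$ is self-adjoint and nonpositive in $\mathbb L^2$; see \cite{MMS}. It is associated with the Dirichlet form $\int_G|\nabla y|^2+\int_\Gamma|\nabla_\Gamma y_\Gamma|^2$ on $\mathbb H^1$. Hence $e^{t\cA}$ is a contraction for the supremum norm, and it fixes $(1,1)$. System \eqref{sys} has a unique mild solution in $L^2_{\mathcal F}(\Omega;C([0,T];\mathbb L^2))\cap L^2_{\mathcal F}(0,T;\mathbb H^1)$, and this is also its weak solution; see \cite[Chapter 3]{LZ}.

We shall use the Davies--Gaffney estimate \cite{Da}
\begin{equation}\label{DG}
\big|\chi_K\,e^{t\cA}(0,g)\big|_{L^2(G)}\le e^{-\operatorname{dist}(K,\Gamma)^2/4t}\,|g|_{L^2(\Gamma)}.
\end{equation}
Indeed, by the energy inequality, the $\mathbb L^2$ norm of $e^{a\operatorname{dist}(\cdot,\Gamma)}e^{t\cA}(0,g)$ is at most $e^{a^2t}|g|_{L^2(\Gamma)}$, and one optimizes in $a\ge0$.

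From now on $W$ is a single Brownian motion, $\{\cG_t\}$ is its augmented filtration, and $\E_t=\E[\,\cdot\,|\cG_t]$. For a bounded $\cG$-progressive $b$, consider
\begin{equation}\label{red}
dY=[\cA Y+(F,b\,y_\Gamma)]\,dt+(H,U)\,dW,\qquad Y(0)=Y_0,
\end{equation}
where
\begin{equation}\label{adm}
F,H\in L^2_{\cG}(0,T;L^2(G))\ \text{ vanish outside }K,\qquad U\in L^2_{\cG}(0,T;L^2(\Gamma)).
\end{equation}

\begin{lm}\label{lmred}
Let $W=W^2$ and $a_1=0$, and let $b_1=b$ be $\cG$-progressive. If $Y_0$ is null controllable for \eqref{sys}, then some $(F,H,U)$ satisfying \eqref{adm} drives the solution of \eqref{red} to zero at time $T$.
\end{lm}

\begin{proof}
Condition the mild formula for \eqref{sys} on $\cG_\infty$. On $\mathcal F_t$-measurable variables this operation coincides with $\E_t$. It annihilates It\^o integrals against $W^1$ and commutes with It\^o integration against $W$, as one checks on simple integrands. It also commutes with multiplication by $b$. Thus $\E_tY(t)$ solves \eqref{red} with
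$$F=\E_t[\chi_{G_0}u_1+\chi_{G_1}v_1+\chi_{G_2}v_2],\qquad H=0,\qquad U=\E_t[b_2y_\Gamma+u_3],$$
and it vanishes at time $T$.
\end{proof}

The term $H$ is kept for Corollary \ref{cor}(ii). In the next two sections $K$ may be any closed subset of $\overline G$ that avoids $\Gamma$, respectively $S$.

\section{A counterexample in every domain}\label{sec4}

We first construct an adjoint solution and then read off the potential from it. The construction starts from the short-time behaviour of the boundary component $k(t,x)$ of $e^{t\cA}(0,1)$.

\begin{lm}\label{lmexp}
There are $k_i\in C^\infty(\Gamma)$, with $k_0=1$ and $k_1=-2/\sqrt\pi$, such that for every $n\ge2$
$$\sup_{x\in\Gamma}\Big|k(t,x)-\sum_{i<n}k_i(x)\,t^{i/2}\Big|\le C_nt^{n/2},\qquad0<t\le1.$$
\end{lm}

\begin{proof}
Use normal coordinates $(x,s)$, with $x\in\Gamma$ and $s$ the distance to $\Gamma$, so that $\partial_\nu=-\partial_s$. Define $E_j(t,s)$, $j\in\mathbb Z$, by $E_0=\operatorname{erfc}(s/2\sqrt t)$, $\partial_sE_j=-E_{j-1}$ and $E_j(t,\infty)=0$. Then $\partial_tE_j=\partial_s^2E_j$, and $t^{-j/2}E_j$ is a function of $s/\sqrt t$ with Gaussian decay. Moreover $E_j(t,0)>0$ for $j\ge-1$, and $E_1(t,0)=2\sqrt{t/\pi}$.

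Call a finite sum of functions $c(x)s^iE_j$, with $c$ smooth, $i\ge0$ and $i+j=m$, a term of order $m$. Such a term is $O(t^{m/2})$. By Taylor's formula in $s$, the operator $\Delta-\partial_s^2$ maps it to an asymptotic sum of terms of orders at least $m-1$. We also have
$$(\partial_t-\partial_s^2)(s^{i+1}E_{j+1})=2(i+1)s^iE_j-i(i+1)s^{i-1}E_{j+1}.$$
By induction on $i$, every term of order $m-2$ is therefore the image under $\partial_t-\partial_s^2$ of a term of order $m$ that vanishes at $s=0$.

Let $z_0=E_0$. Suppose that for $z=z_0+\dots+z_{m-1}$ the residuals $\partial_tz-\Delta z$ and $(\partial_tz-\Delta_\Gamma z-\partial_sz)|_{s=0}$ contain only orders at least $m-2$. This is true for $m=1$, where the boundary residual is $E_{-1}(t,0)$. Cancel the bulk residual of order $m-2$ by a term of order $m$ vanishing at $s=0$. Then cancel the boundary residual of order $m-2$ by adding $c(x)E_m$, which is possible because $\partial_tE_m(t,0)=E_{m-2}(t,0)\ne0$. The sum $z_m$ of these two terms completes the induction step. For $m=1$ we get $c=-1$.

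After multiplication by a cutoff in $s$, the function $z_0+\dots+z_{n-1}$ solves the bulk and boundary equations with sources bounded by $Ct^{(n-2)/2}$. Together with its trace, it tends to $(0,1)$ in $\mathbb L^2$ as $t\to0$. Duhamel's formula and contractivity in the supremum norm finish the proof.
\end{proof}

The next lemma gives the building block. Its boundary value vanishes at time $0$, so a random sign can be attached to it at that time without being seen by the boundary leader.

\begin{lm}\label{lmblock}
There are $c,C>0$ such that for all small $\delta>0$ there is $\psi\in L^\infty(\mathbb R\times\Gamma)$ for which
$$\phi(t)=\int_t^\infty e^{(r-t)\cA}(0,\psi(r))\,dr$$
and its boundary component $p$ satisfy the following, uniformly on $\Gamma$:
\begin{enumerate}[(a)]
\item $|\psi|\le C\delta^3$ on $[0,\delta^5]$, $|\psi|\le C/\delta$ on $[\frac54\delta,\frac74\delta]$, and $\psi=0$ at all other times; in particular $|p|\le C$;
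\item $p(0)=0$, and $|p|\le C\delta^3$ on $[-\delta^5,\delta^5]$;
\item $|p|\le C\sqrt\delta$ on $[-\delta,0]$, and $p\ge c\sqrt\delta$ on $[\frac15\delta,\frac65\delta]$;
\item $\langle\phi(-\delta),(1,1)\rangle_{\mathbb L^2}\ge c\sqrt\delta$.
\end{enumerate}
If $\psi$ is replaced by zero on $[0,\delta^5]$, all these properties persist, except possibly $p(0)=0$.
\end{lm}

\begin{proof}
\emph{Step 1: the main part.} Let $n\ge8$ be an integer to be fixed in Step 2. By linear independence, there are $\rho_0,\rho_1\in C_c^\infty(\frac54,\frac74)$ such that, for $0\le i<n$, the moment $\int\rho_l(\tau)\tau^{i/2}d\tau$ equals $1$ if $i=l$ and $0$ otherwise. We may also assume that
$$P(\sigma):=\int\rho_1(\tau)\big(\sqrt\tau-\sqrt{\tau-\sigma}\,\big)\,d\tau>0\qquad\text{for }\tfrac15\le\sigma\le\tfrac65.$$
To see this, take a nonzero $\vartheta\ge0$ in $C_c^\infty(\sqrt{5/4},\sqrt{7/4})$ and define $\rho_*$ by
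$$\int\rho_*g\,d\tau=(-1)^n\int\vartheta(z)\,\partial_z^n[g(z^2)]\,dz\qquad\text{for all smooth }g.$$
The above $n$ moments of $\rho_*$ vanish. For $0<\sigma<z^2$, the function $z-\sqrt{z^2-\sigma}$ is a series in negative powers of $z$ with positive coefficients. So $\rho_*$ contributes positively to $P$, and it suffices to add a large multiple of $\rho_*$ to $\rho_1$.

Put $\rho=\rho_1+2\sqrt{\delta/\pi}\,\rho_0$ and $\psi^0(t)=\delta^{-1}\rho(t/\delta)$, and let $\phi^0,p^0$ correspond to $\psi^0$. For $-1\le\sigma\le\frac65$, Lemma \ref{lmexp} gives
\begin{equation}\label{p0}
p^0(\sigma\delta)=\sum_{i<n}k_i\,\delta^{i/2}\int\rho(\tau)(\tau-\sigma)^{i/2}d\tau+O(\delta^{n/2})=2\sqrt{\delta/\pi}\,P(\sigma)+O(\delta).
\end{equation}
This proves (c) for $p^0$. The sum in \eqref{p0} vanishes at $\sigma=0$ and is uniformly Lipschitz in $\sigma$. Hence $p^0(0)=O(\delta^{n/2})$ and $|p^0|\le C\delta^4$ on $[-\delta^5,\delta^5]$. Finally,
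$$\langle\phi^0(-\delta),(1,1)\rangle_{\mathbb L^2}=|\Gamma|\int\rho\,d\tau=2|\Gamma|\sqrt{\delta/\pi}.$$

\emph{Step 2: the correction.} Let $g=p^0(0)$. Alternating elliptic regularity in $G$ and on $\Gamma$ gives $D(\cA^l)\subset\mathbb H^{2l}$. Thus $|k(t)|_{C^6(\Gamma)}\le Ct^{-l}$ for $0<t\le1$, with $l$ depending only on $N$, and so $|g|_{C^6}\le C\delta^{-l}$. Take $n=52+2l$. By interpolation,
$$|g|_{C^3}\le C|g|_{C^0}^{1/2}|g|_{C^6}^{1/2}\le C\delta^{13}.$$
Let $h=\delta^5$, and let $\zeta$ be smooth, with $\zeta=0$ on $(-\infty,\frac12]$ and $\zeta=1$ on $[1,\infty)$. Solve $\partial_tz=\Delta z$ in $(0,1)\times G$ with $z(0)=0$ and $z|_\Gamma=-\zeta(t/h)g$. By the Schauder estimates, the function $\varpi=\partial_tz-\Delta_\Gamma z+\partial_\nu z$ on $\Gamma$ satisfies $|\varpi|\le Ch^{-2}|g|_{C^3}\le C\delta^3$.

Let $\psi^1(t)=\varpi(h-t)$ on $[0,h]$ and $\psi^1=0$ elsewhere. By Duhamel's formula the corresponding $\phi^1(0)$ equals $(z(h),-g)$. Also $|\phi^1|\le C\delta^8$ at all times. Hence $\psi=\psi^0+\psi^1$ has all the required properties.
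\end{proof}

\begin{prop}\label{propA}
For every $\varepsilon>0$ there is a $\cG$-progressive $b$ on $(0,\infty)\times\Gamma$, with $|b|\le\varepsilon$, such that the following holds. For all $T>0$, all compact $K\subset G$ and all $(F,H,U)$ satisfying \eqref{adm}, the solution of \eqref{red} with $Y_0=(1,1)$ satisfies $\mathbb P(Y(T)\ne0)>0$.
\end{prop}

\begin{proof}
\emph{Step 1: chains of blocks.} For $n\ge n_0$, with $n_0$ large, put
$$\delta_n=\frac1{n\log n\,\log\log n}.$$
Then $\sum\delta_n=\infty$ and $\delta_{n+1}/\delta_n\to1$. Choose $0<\ell_n<\min(\delta_n^5,\delta_n-\delta_{n+1})$ so small that the block with $\delta=\delta_n$ satisfies
\begin{equation}\label{ell}
|p(t)|_{L^2(\Gamma)}\le e^{-1/\delta_n}\qquad\text{for }-\ell_n\le t\le0.
\end{equation}
This is possible because $p(0)=0$ and $p$ is continuous with values in $L^2(\Gamma)$.

For $j\ge n_0$, let $B_j$ be an event of probability $j^{-2}$ determined by $W(\delta_j)-W(\delta_j-\ell_j)$. These events are independent. The events $\Omega_j=B_j\setminus\bigcup_{i>j}B_i\in\cG_{\delta_j}$ are disjoint, and $\mathbb P(\Omega_j)\ge j^{-2}/2$.

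Fix $j$; the objects defined next depend on it. For $n\ge j$ set
$$t_j=\delta_j,\quad t_{n+1}=t_n+\delta_n,\qquad\Lambda_j=1,\quad\Lambda_{n+1}=\delta_n^{-2}\Lambda_n.$$
Let $(\psi_n,\phi_n,p_n)(t)=\Lambda_n(\psi,\phi,p)(t-t_n)$, where the block is taken with $\delta=\delta_n$. For $n=j$ only, we use the version with no source on $[0,\delta^5]$. Define
$$\xi_n=\operatorname{sign}\big(W(t_n)-W(t_n-\ell_n)\big),\qquad M_n(t)=\E_t\big[\chi_{\Omega_j}\,\xi_{j+1}\cdots\xi_n\big],$$
the product being empty for $n=j$. For $t\ge t_n$, the martingale $M_n$ is constant in time and $|M_n|=\chi_{\Omega_j}$. If $n>j$, then $M_n(t)=0$ for $t\le t_n-\ell_n$. Since $t_n\to\infty$, the sums
$$\Psi^j=\sum_{n\ge j}M_n\psi_n,\qquad\Pi^j=\sum_{n\ge j}M_np_n$$
have finitely many nonzero terms on bounded time intervals.

\emph{Step 2: the potential.} We claim that, for large $n_0$,
\begin{equation}\label{dom}
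|\Psi^j|\le C\sqrt{\delta_{n_0}}\,|\Pi^j|.
\end{equation}
By (a), $\Psi^j$ vanishes except on $\Omega_j$ and at times in one of the disjoint intervals
$$I_n=t_{n+1}+[0,\delta_{n+1}^5],\qquad I_n'=t_{n+1}+[\tfrac14\delta_n,\tfrac34\delta_n]\subset t_{n+1}+[\tfrac15\delta_{n+1},\tfrac45\delta_{n+1}],\qquad n\ge j.$$
On $I_n\cup I_n'$ we have $p_m=0$ for $m<n$ and $M_m=0$ for $m>n+1$. Hence $\Pi^j=\pm p_n\pm p_{n+1}$ there, on $\Omega_j$. Properties (a)--(c) now give
\begin{align*}
\text{on }I_n:&\qquad|\Psi^j|=|\psi_{n+1}|\le C\Lambda_n\delta_n,&&|\Pi^j|\ge|p_n|-|p_{n+1}|\ge\Lambda_n(c\,\delta_n^{1/2}-C\delta_n),\\
\text{on }I_n':&\qquad|\Psi^j|=|\psi_n|\le C\Lambda_n\delta_n^{-1},&&|\Pi^j|\ge|p_{n+1}|-|p_n|\ge\Lambda_n(c\,\delta_n^{-3/2}-C).
\end{align*}
This proves \eqref{dom}.

Let $b^j=\Psi^j/\Pi^j$ where $\Psi^j\ne0$, and $b^j=0$ elsewhere. This process is progressive and is supported in $[\delta_j,\infty)\times\Omega_j$. So $b=\sum_jb^j$ satisfies $|b|\le\varepsilon$ if $n_0$ is large. If $i\ne j$ and $t\ge\delta_i$, then $\Omega_i$ belongs to $\cG_t$ and is disjoint from $\Omega_j$, whence $\Pi^j(t)=0$ on $\Omega_i$. Consequently
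\begin{equation}\label{bPi}
b\,\Pi^j=\Psi^j\qquad\text{for every }j\ge n_0.
\end{equation}

\emph{Step 3: duality.} Suppose that $Y(T)=0$ a.s., and write $dM_n=m_n\,dW$. Since $\phi_n'+\cA\phi_n=-(0,\psi_n)$,
$$d\langle Y,\phi_n\rangle_{\mathbb L^2}=\big[\langle F,\phi_n\rangle_G+\langle y_\Gamma,bp_n-\psi_n\rangle_\Gamma\big]dt+\big[\langle H,\phi_n\rangle_G+\langle U,p_n\rangle_\Gamma\big]dW,$$
where the subscripts indicate the products of $L^2(G)$ and $L^2(\Gamma)$. Apply It\^o's formula to $\sum_nM_n\langle Y,\phi_n\rangle_{\mathbb L^2}$. The terms containing $y_\Gamma$ cancel by \eqref{bPi}, and we obtain
\begin{equation}\label{dual}
-\mathbb P(\Omega_j)\langle(1,1),\phi_j(0)\rangle_{\mathbb L^2}=\sum_{n\ge j}\E\int_0^T\big[M_n\langle F,\phi_n\rangle_G+m_n\langle H,\phi_n\rangle_G+m_n\langle U,p_n\rangle_\Gamma\big]dt.
\end{equation}
By (d), the left side has modulus at least $cj^{-2}\sqrt{\delta_j}$. We show that the right side is of smaller order as $j\to\infty$. Constants may now depend on $T,K,F,H,U$.

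We have $|M_n|\le1$ and $\E\int m_n^2\,dt\le1$, and only times $t\ge t_n-\delta_n$ contribute to the $n$th term. At such times, \eqref{DG} and (a) give $|\phi_n(t)|_{L^2(K)}\le C\Lambda_ne^{-c/\delta_n}$. For $n>j$, the process $m_n$ is supported in $[t_n-\ell_n,t_n]$, where \eqref{ell} applies. Moreover $\log\Lambda_n\le Cn\log n=o(1/\delta_n)$, uniformly in $j$. So all the terms in \eqref{dual}, except the one with $U$ and $n=j$, add up to at most
$$C\sum_{n\ge j}\Lambda_ne^{-c/\delta_n}=O(e^{-j}).$$

The process $m_j$ is supported in $[0,\delta_j]$. On $[\delta_j-\ell_j,\delta_j]$ we have $|p_j|\le C\delta_j^3$, so this interval contributes $O(\delta_j^3)$. On $[0,\delta_j-\ell_j]$ we have $0\le M_j\le\mathbb P(B_j)=j^{-2}$, so the $L^2$ norm of $m_j$ there is at most $j^{-2}$. By (c), that interval contributes at most
$$Cj^{-2}\sqrt{\delta_j}\,\Big(\E\int_0^{\delta_j}|U|^2_{L^2(\Gamma)}dt\Big)^{1/2}.$$
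All three bounds are $o(j^{-2}\sqrt{\delta_j})$, which is a contradiction.
\end{proof}

Theorem \ref{thA} follows from Proposition \ref{propA} and Lemma \ref{lmred}.

\section{Space-independent potentials on a sphere}\label{sec5}

Let $S=\{|x|=R\}$, and let $Y$ solve \eqref{red} with $b=\gamma(W(t))$. Write $r=R\pm s$, with the sign for which small $s>0$ corresponds to points of $G$. Fix $d\in(0,R)$ such that the collar $\{0<s\le d\}$ lies in $G\setminus K$. Let $\zeta(s)$ be a smooth cutoff, equal to $1$ on $[0,d/2]$ and to $0$ near $d$. For a real spherical harmonic $\Theta$ with $-\Delta_{\mathbb S^{N-1}}\Theta=\kappa\Theta$, put
$$w(t,s)=\zeta(s)\Big(\frac rR\Big)^{\frac{N-1}2}\int_{\mathbb S^{N-1}}y(t,r\theta)\Theta(\theta)\,d\theta,\qquad f(t)=\int_{\mathbb S^{N-1}}y_\Gamma(t,R\theta)\Theta(\theta)\,d\theta.$$
On $\mathcal H=L^2(0,d)\times\mathbb R$ define
$$A(w,w(0))=\big(w''-Vw,\ w'(0)-c_*w(0)\big),\qquad w\in H^2(0,d),\quad w(d)=0,$$
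where $V=\big(\kappa+\frac14(N-1)(N-3)\big)r^{-2}$ and $c_*=\kappa R^{-2}\pm\frac{N-1}{2R}$. This operator is self-adjoint, is bounded above and has compact resolvent. Let $\be=(0,1)$. Separation of variables in the weak formulation shows that $X=(w,f)$ solves
\begin{equation}\label{1D}
dX=\big[AX+\gamma(W)f\,\be+F_1\big]dt+\big[U_1\be+H_1\big]dW.
\end{equation}
Here $U_1\in L^2_{\cG}(0,T)$, and $F_1,H_1\in L^2_{\cG}(0,T;L^2(0,d))$ are supported in $[d/2,d]$. (In fact $H_1=0$. The term $F_1$ comes from the cutoff and is square integrable because $y\in L^2_{\cG}(0,T;H^1(G))$.) As for \eqref{DG},
\begin{equation}\label{DG1}
\big|\chi_{\{s\ge\sigma\}}e^{tA}\be\big|_{\mathcal H}\le Ce^{-\sigma^2/4t},\qquad\sigma>0,\quad0<t\le1.
\end{equation}
Constants in this section may depend on $\Theta$. We write $|\cdot|_2$ for the norm of $L^2(\Omega)$ or $L^2(\Omega;\mathcal H)$.

The next lemma says that a solution concentrated near the boundary is small if its boundary value is small. It is in the spirit of the lack of null controllability on a half-line \cite{MZ}. The series in its proof is that of the flatness approach \cite{MRR}.

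\begin{lm}\label{lmint}
There are $C,\theta>0$ with the following property. Let $0<\delta\le\frac14$ and $0<\eta\le1$, and let $\xi\in L^2(\Omega;\mathcal H)$ satisfy
$$|\xi|_2\le1,\qquad\big|\chi_{\{s\ge\sigma\}}e^{2\delta A}\xi\big|_2\le e^{-\sigma^2/12\delta}\ \ (\sigma>0),\qquad\frac1\delta\int_\delta^{3\delta}\big|\langle e^{tA}\xi,\be\rangle\big|_2^2\,dt\le\eta^2.$$
Then $|e^{2\delta A}\xi|_2\le C\delta^{-1}\eta^\theta$.
\end{lm}

\begin{proof}
The $L^2(\Omega)$-valued function $g(z)=\langle e^{\delta zA}\xi,\be\rangle$ is holomorphic and bounded by $C$ in the strip $0<\operatorname{Re}z<4$. It is therefore Lipschitz on $[1,3]$, and so $|g|_2\le C\eta^{2/3}$ there. By the two-constants theorem, $|g|_2\le C\eta^{\theta_0}$ for $|z-2|\le1$, with an absolute $\theta_0>0$. Cauchy's estimates give
\begin{equation}\label{cau}
\big|\langle A^ne^{2\delta A}\xi,\be\rangle\big|_2\le Cn!\,\delta^{-n}\eta^{\theta_0},\qquad n\ge0.
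\end{equation}
Let $\varphi_\lambda$ solve $\varphi''=(V+\lambda)\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=\lambda+c_*$. It is entire in $\lambda$, and $|\varphi_\lambda(s)|\le C(1+|\lambda|)e^{s\sqrt{|\lambda|}}$. Write $\varphi_\lambda=\sum_n\lambda^n\pi_n$. On the circle $|\lambda|=9(n+1)/\delta$ we have $s\sqrt{|\lambda|}\le n+1+3s^2/\delta$. Hence
\begin{equation}\label{pin}
n!\,\delta^{-n}|\pi_n(s)|\le C\delta^{-1}(n+1)(e/9)^n\,e^{3s^2/\delta}.
\end{equation}
Every eigenvector of $A$ with eigenvalue $\lambda$ is a multiple of $(\varphi_\lambda,1)$. Expanding $\xi$ in eigenvectors, we find that the first component of $e^{2\delta A}\xi$ is
$$\sum_{n\ge0}\langle A^ne^{2\delta A}\xi,\be\rangle\,\pi_n(s).$$
The rearrangement is justified by $\sum_n|\lambda|^n|\pi_n(s)|\le Ce^{C\sqrt{|\lambda|}}$. By \eqref{cau} and \eqref{pin}, this component has $L^2(\Omega)$ norm at most $C\delta^{-1}\eta^{\theta_0}e^{3s^2/\delta}$. The second component is its value at $s=0$. Use this bound for $s^2\le\frac16\theta_0\delta\log(1/\eta)$ and the Gaussian hypothesis for the remaining $s$. The result follows with $\theta=\theta_0/72$.
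\end{proof}

\begin{prop}\label{propB}
If a solution of \eqref{1D} satisfies $X(T)=0$ a.s., then $f\equiv0$.
\end{prop}

\begin{proof}
Extend $X,F_1,H_1,U_1$ by zero for $t>T$, so that \eqref{1D} holds on $(0,\infty)$. Write $U=U_1$ and $q=\gamma(W)f$. We use $\|\cdot\|_I$ for the norm of $L^2(I\times\Omega)$, and omit $I$ when $I=(0,\infty)$. Suppose that $\mathcal N(t)=\|f\|_{(t,\infty)}$ satisfies $\mathcal N(2a)>0$ for some $a>0$.

\emph{Step 1: a window of fast decay.} Let $\Phi_m(t)=\exp\exp\exp(t+m)$, and let $t_m$ maximize $e^{\Phi_m}\mathcal N$ on $[0,T]$. For large $m$ we have $t_m\ge a$, and the maximum is at least $1$. Set
$$L=\Phi_m(t_m),\qquad\mu=\Phi_m'(t_m)=L\log L\,\log\log L,\qquad\delta=\frac{d^2}{200L}.$$
Then $\mathcal N(t_m)\ge e^{-L}$. By convexity of $\Phi_m$, we have $\mathcal N(t)\le\mathcal N(t_m)e^{-\mu(t-t_m)}$ for all $t\ge0$. We let $m\to\infty$, so that $\delta\to0$ and eventually $\delta^2\le1/\mu\le\delta$. Constants are independent of $m$, and $O(\delta^\infty)$ means $O(\delta^n)$ for every $n$.

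Divide the solution and its sources by $\mathcal N(t_m)$, and move the origin of time to $t_m-1/\mu>0$. We keep the notation, so $\cG_0$ is no longer trivial and $W(0)$ is random. Now $|X(0)|_2+\|F_1\|+\|H_1\|\le Ce^L$, and
\begin{equation}\label{win}
\|f\|_{(1/\mu,\infty)}=1,\qquad\|f\|\le e,\qquad\|f\|_{(\delta,\infty)}\le e^{1-\mu\delta}=O(\delta^\infty).
\end{equation}
Let $k(t)=\langle e^{tA}\be,\be\rangle$ and $\phi(t)=\langle e^{tA}X(0),\be\rangle$. By the mild formula and \eqref{DG1},
\begin{equation}\label{vol}
f(t)=\phi(t)+\int_0^tk(t-\tau)\big[q\,d\tau+U\,dW\big]+O(e^{-L})\quad\text{in }L^2(\Omega),
\end{equation}
uniformly for $0\le t\le6\delta$. On this interval $\frac12\le k\le2$.

For $\sigma\in\{0,\delta\}$, apply $1-\E_\sigma$ to \eqref{vol}. This removes $\phi$ and the integrals over $(0,\sigma)$. For $\sigma<t\le6\delta$ we obtain
$$\tfrac12\|U\|_{(\sigma,t)}\le|f(t)|_2+C\|f\|_{(\sigma,\infty)}+Ce^{-L}.$$
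By \eqref{win} we can choose $t\in(5\delta,6\delta)$ with $|f(t)|_2=O(\delta^\infty)$. Thus
\begin{equation}\label{Ub}
\|U\|_{(0,5\delta)}\le C,\qquad\|U\|_{(\delta,5\delta)}=O(\delta^\infty).
\end{equation}

\emph{Step 2: the time moments are almost predictable.} Put $\tilde f=f-\E_0f$, $\tilde q=q-\E_0q$ and
$$\widetilde X(t)=\int_0^{t\wedge\delta}e^{(t-\tau)A}\be\,\big[\tilde q\,d\tau+U\,dW\big],\qquad g(t)=\langle\widetilde X(t),\be\rangle.$$
By \eqref{win}--\eqref{Ub}, $|g(t)-\tilde f(t)|_2=O(\delta^\infty)$ uniformly on $[0,5\delta]$. In particular $\|g\|_{(2\delta,4\delta)}=O(\delta^\infty)$. For $t\le3\delta$ we have $|\widetilde X(t)|_2\le C$, and \eqref{DG1} gives $|\chi_{\{s\ge\sigma\}}\widetilde X(t)|_2\le Ce^{-\sigma^2/12\delta}$. Lemma \ref{lmint}, applied to a fixed multiple of $\widetilde X(\delta)$, yields
$$|\widetilde X(3\delta)|_2=O(\delta^\infty).$$

For complex $|\lambda|\le1$, let $\varphi''=(V-\lambda)\varphi$ and $\Upsilon=(\zeta\varphi,\varphi(0))\in D(A)$. The first component of $(A+\lambda)\Upsilon$ is supported in $[d/2,d]$, where $\widetilde X$ is $O(\delta^\infty)$. We integrate $d\big(e^{\lambda t}\langle\widetilde X,\Upsilon\rangle\big)$ over $(0,3\delta)$, with the pairing extended bilinearly. For bounded Cauchy data of $\varphi$ this gives
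$$\varphi(0)\int_0^\delta e^{\lambda t}\big[\tilde q\,dt+U\,dW\big]+\big(\varphi'(0)+(\lambda-c_*)\varphi(0)\big)\int_0^{3\delta}e^{\lambda t}g\,dt=O(\delta^\infty).$$
Choose $(\varphi(0),\varphi'(0))=(0,1)$ and then $(1,c_*-\lambda)$. It follows that each of the two integrals is $O(\delta^\infty)$ in $L^2(\Omega)$, uniformly in $\lambda$. By Cauchy's estimates at $\lambda=0$ and \eqref{win}, for every $i\ge0$,
\begin{equation}\label{mom}
\int_0^\infty t^i\tilde f\,dt=O(\delta^\infty),\qquad\int_0^\infty t^i\tilde q\,dt+\int_0^\delta t^iU\,dW=O(\delta^\infty)\quad\text{in }L^2(\Omega).
\end{equation}

For a square-integrable adapted process $h$ that vanishes after time $T$, define $\cR h$ and $\cZ h$ by
$$\cR h(t)=\E_t\int_t^\infty h\,d\tau,\qquad(1-\E_0)\int_0^\infty h\,dt=\int_0^\infty\cZ h\,dW.$$
The pair $(\cR h,\cZ h)$ is the unique square-integrable adapted solution $(P,Z)$ of $dP=-h\,dt+Z\,dW$ that vanishes after time $T$. Both operators are bounded for $\|\cdot\|$, with norms depending only on $T$. Since $\cR^{j+1}h(t)=\E_t\int_t^\infty\frac{(\tau-t)^j}{j!}h\,d\tau$, the binomial formula gives
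$$\cZ\cR^jh=\sum_{i=0}^j\frac{(-t)^{j-i}}{i!\,(j-i)!}\,\cZ(t^ih).$$
By \eqref{mom}, $\cZ(t^if)=O(\delta^\infty)$ and $\cZ(t^iq)=-t^iU\chi_{(0,\delta)}+O(\delta^\infty)$ in the norm $\|\cdot\|$. The control $U$ cancels in $\cZ\cR q=\cZ(tq)-t\cZ q$. With $f_j=\cR^jf$, we conclude that
\begin{equation}\label{pred}
\|\cZ f_j\|=O(\delta^\infty)\quad\text{for every }j\ge0,\qquad\|\cZ\cR q\|=O(\delta^\infty).
\end{equation}

\emph{Step 3: $\|f_2\|=O(\delta^\infty)$.} By \eqref{win}, $\|f_j\|_{(\delta,\infty)}=O(\delta^\infty)$ for every $j$. Splitting $f_j$ at time $\delta$, we get
\begin{equation}\label{fj}
\|f_{j+1}\|\le\delta\|f_j\|+O(\delta^\infty),\qquad\text{so that }\|f_j\|=O(\delta^j).
\end{equation}
Let $\vartheta$ be $\gamma$ or one of its derivatives; these functions are evaluated at $W(t)$ in what follows. It\^o's formula reads
$$d(\vartheta f_{j+1})=-\big[\vartheta f_j-\tfrac12\vartheta''f_{j+1}-\vartheta'\cZ f_j\big]dt+\big[\vartheta'f_{j+1}+\vartheta\cZ f_j\big]dW.$$
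So, by \eqref{pred} and up to $O(\delta^\infty)$, the operators $\cR$ and $\cZ$ map $\vartheta f_j-\frac12\vartheta''f_{j+1}$ to $\vartheta f_{j+1}$ and $\vartheta'f_{j+1}$, respectively. Fix $n\ge1$. Telescoping and using \eqref{fj}, we find
$$\cR(\vartheta f_j)=\sum_{i<n}2^{-i}\vartheta^{(2i)}f_{j+i+1}+O(\delta^n),\qquad\cZ(\vartheta f_j)=\sum_{i<n}2^{-i}\vartheta^{(2i+1)}f_{j+i+1}+O(\delta^n).$$
Define
$$\Xi_l=\sum_{i<n}(i+1)2^{-i}\gamma^{(2i+l)}f_{i+2},\qquad l\ge1.$$
Composing the two expansions gives $\cZ\cR q=\Xi_1+O(\delta^n)$. Hence $\|\Xi_1\|=O(\delta^n)$ by \eqref{pred}.

The same It\^o formula gives $d\Xi_l=D_l\,dt+(\Xi_{l+1}+O(\delta^\infty))\,dW$ with $\|D_l\|\le C$. Since $\Xi_l$ vanishes after time $T$, It\^o's formula for $\Xi_l^2$ shows that
$$\|\Xi_{l+1}\|\le\big(2\|\Xi_l\|\,\|D_l\|\big)^{1/2}+O(\delta^\infty).$$
Therefore $\|\Xi_l\|=O(\delta^{n/2^{l_0}})$ for $1\le l\le l_0$. By \eqref{fj}, $\|\Xi_l-\gamma^{(l)}f_2\|\le C\delta\|f_2\|+O(\delta^\infty)$. Hypothesis \eqref{gam} now gives
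$$\|f_2\|\le C\sum_{l=1}^{l_0}\|\gamma^{(l)}f_2\|\le C\delta\|f_2\|+O(\delta^{n/2^{l_0}}).$$
We absorb the first term on the right. As $n$ is arbitrary, $\|f_2\|=O(\delta^\infty)$.

\emph{Step 4: from $f_2$ back to $f$.} It remains to exclude very fast oscillations of $f$. Let $h=\delta^5$. We claim that
\begin{equation}\label{hol}
\sup_{0\le\tau\le2h}\|f(\cdot+\tau)-f\|_{(1/\mu,\delta)}=O(\delta).
\end{equation}
Call $\mathcal I(t)$ the integral in \eqref{vol}. By the spectral theorem, $k$ is an average of exponentials $e^{\lambda t}$ with $\lambda\le C$. So its extension by zero outside $[0,6\delta]$ has total variation at most $C$, and $\int_{\mathbb R}|k(t+\tau)-k(t)|^2dt\le C\tau$. Young's inequality, It\^o's isometry and \eqref{Ub} give
$$\|\mathcal I(\cdot+\tau)-\mathcal I\|_{(0,\delta)}\le C\sqrt\tau,\qquad\|\mathcal I\|_{(0,5\delta)}\le C.$$
In particular $\|\phi\|_{(0,5\delta)}\le C$, by \eqref{vol}.

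The $L^2(\Omega)$-valued function $\phi$ is holomorphic and bounded by $Ce^L$ in $0<\operatorname{Re}t<1$. Cover $(\delta^2,2\delta)$ by consecutive intervals $J$ of length $\delta^2/20$. Let $P_J$ be the Taylor polynomial of $\phi$ of degree $\lceil L\rceil$ at the left endpoint of $J$. Cauchy's estimates on a disc of radius $\delta^2/2$ show that $\phi-P_J$ and its derivative are $O(L\delta^{-2}e^L10^{-L})=O(\delta^\infty)$ on $J$. Markov's inequality in $L^2(J)$ gives
$$\|P_J'\|_J\le CL^2|J|^{-1}\|P_J\|_J\le C\delta^{-4}\|P_J\|_J.$$
Summing the squares over $J$, we obtain $\|\phi'\|_{(\delta^2,2\delta)}\le C\delta^{-4}$. Together with \eqref{vol} and the bound on $\mathcal I$, this proves \eqref{hol}.

Finally,
$$\E_t\big[f_2(t)-2f_2(t+h)+f_2(t+2h)\big]=\E_t\int_0^{2h}\big(h-|\tau-h|\big)f(t+\tau)\,d\tau.$$
The kernel on the right has integral $h^2$, and $\E_tf(t)=f(t)$. By \eqref{hol} and Step 3,
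$$\|f\|_{(1/\mu,\delta)}\le4h^{-2}\|f_2\|+O(\delta)=O(\delta).$$
This contradicts \eqref{win} for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
By Lemma \ref{lmred} it suffices to consider a solution of \eqref{red}--\eqref{adm} with $Y(T)=0$. Proposition \ref{propB}, applied to a basis of spherical harmonics, gives $y_\Gamma=0$ on $(0,T)\times S$.

The mean $(z,z_\Gamma)=\E Y$ solves the deterministic equation with the square-integrable source $(\E F,\E[by_\Gamma])$. It is therefore a strong solution for $t>0$. On $S$ both $z_\Gamma$ and the source vanish, so the boundary equation gives $\partial_\nu z=0$. Let $\mathcal O$ be the component of $G\setminus K$ adjacent to $S$. The extension of $z|_{\mathcal O}$ by zero across $S$ solves the heat equation, and is thus analytic in $x$. Hence $z=0$ in $(0,T)\times\mathcal O$. Letting $t\to0$ completes the proof.
\end{proof}

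\begin{proof}[Proof of Corollary \ref{cor}]
(i) If $|\varrho|=1$, then $W^2=\pm W^1$, and $(SN)$ is \cite[Theorem 2.1]{OBEM}, up to the signs of $b_2$ and $u_3$. If $|\varrho|<1$, then $W=(W^2-\varrho W^1)/\sqrt{1-\varrho^2}$ is a Brownian motion independent of $W^1$. The proof of Lemma \ref{lmred} applies to this $W$, with $U$ multiplied by $\sqrt{1-\varrho^2}$. Take $a_1=0$, and let $b_1$ be the potential of Proposition \ref{propA}.

(ii) Under these assumptions, \eqref{sys} with $a_1=0$ is itself of the form \eqref{red}--\eqref{adm}, with $H=u_2$ and with $K\cup K'$ in place of $K$. Proposition \ref{propA} and the preceding proof apply directly.
\end{proof}

\section{Conclusion and discussion}\label{sec6}

When the drift controls stay away from the boundary, the theorem of \cite{OBEM}, as a statement about all bounded adapted coefficients, does not extend to any pair of noises with constant correlation strictly between $-1$ and $1$. The obstruction does not come from the game, since it persists when the five players cooperate. We close with some comments on its scope.

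\begin{itemize}
\item With two noises, the bulk equation of the adjoint system has a martingale term along $W^2$ as well as along $W^1$. The leader $u_2$ observes only the term along $W^1$. The solutions built in Section \ref{sec4} have essentially all their martingale part in the unobserved term, which is why the Carleman argument of \cite{OBEM} cannot be carried over.
\item Both proofs use the finite expected energy of the controls, and the positive distance between the drift controls and $\Gamma$ (or $S$). We make no claim without these assumptions.
\item The sphere is used only to separate variables. We do not know whether the potential $\sin W^2(t)$ prevents null controllability in every smooth domain.
\item In Corollary \ref{cor}(ii) the bulk and boundary potentials differ. Our arguments do not address the one-leader problem when the two equations have the same space-independent coefficients.
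\end{itemize}

\end{document}
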